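# Accelerated Spectral Ranking without Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms for rank aggregation score items using the stationary distribution of a random walk built from comparison outcomes. Accelerated spectral ranking (ASR; Agarwal et al., 2018) computes the same scores as rank centrality (RC) and Luce spectral ranking (LSR), and its spectral gap is at least as large as theirs when the walk is reversible. Walks built from data are usually not reversible. We ask which eigenvalues the ASR matrix can have, and what this implies about its speed.

We prove a circle theorem: for arbitrary outcomes on sets of at most $m$ items, every eigenvalue satisfies $|\lambda-1/m|\le 1-1/m$, and no smaller closed region works. We then determine the worst case of ASR relative to LSR. If LSR mixes in $T$ steps, ASR mixes in $O(mT^2)$ steps, which is tight in both $m$ and $T$. A nearly quadratic slowdown occurs with high probability even under the Bradley-Terry-Luce model, with enough data to estimate every score consistently. Finally, we give a parameter-free averaged version of ASR that matches the mixing-time guarantee of LSR, up to a constant, on all irreducible data.

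## 1. Introduction

Rank aggregation turns the outcomes of comparisons among $n$ items into a score for each item. The RC algorithm (Negahban et al., 2017) and its multiway extension LSR (Maystre & Grossglauser, 2015) do this with a random walk that moves from losers to winners. Their statistical accuracy under the Bradley-Terry-Luce (BTL) model has been studied extensively; see Yang & Ma (2026) for general comparison graphs.

Agarwal et al. (2018) observed that these walks waste time in self-loops. Their ASR algorithm normalizes each row of the transition matrix by the degree of its own item instead of the maximum degree, and undoes this change at the end. They proved that this multiplies the spectral gap by a factor between $1$ and $d_{\max}/d_{\min}$. The proof covers reversible chains, such as the ideal chain built from the true choice probabilities. For the chain on which the algorithm actually runs, they point to the difficulty of non-reversible comparison and rely on a large-sample argument and on experiments. Recent work on maximum likelihood iterations (Han et al., 2026) does not fill this gap, since it concerns different matrices, whose spectra are real in the synchronous case.

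We start from a more basic question: *what does the ASR normalization force on the spectrum, whatever the outcomes are?* One might expect no restriction beyond the unit disc. The diagonal entry of an item is its win rate, which can be zero, so Gershgorin's theorem gives nothing more. Nevertheless, the spectrum always lies where it would if every diagonal entry were at least $1/m$. This hidden laziness determines how much slower than LSR the ASR algorithm can be.

### 1.1. Our Contributions

1. **A Circle Theorem:** The possible eigenvalues of ASR form a dense subset of the disc with centre $1/m$ and radius $1-1/m$. For pairwise comparisons, this identifies every outcome-independent diagonal normalization that is always stable.

2. **A Tight Comparison on Arbitrary Data:** The largest mixing time of ASR, over data on which LSR mixes in $O(T)$ steps, is $\Theta(mT^2)$.

3. **Slowdown under the BTL Model:** There are graphs of polylogarithmic degree on which, with high probability, the estimate is entrywise consistent, RC mixes in $\tilde O(n)$ steps, and ASR needs $\tilde\Omega(n^2)$. The reverse can also happen, so both halves of the reversible comparison fail.

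4. **A Repair:** Averaging with restarts removes the slowdown.

### 1.2. Organization

Section 2 fixes notation and Section 3 gives the circle theorem. Sections 4 and 5 compare mixing times on arbitrary data and on BTL data. Section 6 presents the averaged algorithm. All proofs are in the supplemental material.

## 2. Problem Setting and Preliminaries

Let $n,m\ge2$. The data consist of sets $S_a\subseteq[n]$ of size at most $m$ that cover $[n]$. Each set has a weight $c_a>0$ and a probability vector $(\hat p_{j|a})_{j\in S_a}$ of win frequencies. The ASR matrix is

$$\hat P_{ij}=\frac1{d_i}\sum_{a:\,i,j\in S_a}c_a\,\hat p_{j|a},\qquad d_i=\sum_{a:\,i\in S_a}c_a .$$

Taking $c_a=1$ gives the basic algorithm. General weights also cover the regularized version in Appendix A of Agarwal et al. (2018). No statistical model is assumed outside Section 5.

Put $D=\operatorname{diag}(d_i)$ and $Q=D(\hat P-I)$. For a positive diagonal matrix $\Gamma=\operatorname{diag}(\gamma_i)$, let

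$$X_\Gamma=I+\Gamma^{-1}Q .$$

Then $\hat P=X_D$ and $\hat P^{\rm LSR}=X_{d_{\max}I}$. This is LSR with step size $1/d_{\max}$, the largest allowed in the comparison proof of Agarwal et al. (2018). For pairs it is RC.

Distributions are row vectors. We call the data *irreducible* if $\hat P$ is. In that case a unique distribution $\hat w$ satisfies $\hat wQ=0$, and it is the common output of these algorithms. The stationary distribution of ASR is $\hat\pi\propto\hat wD$.

For an irreducible stochastic matrix $X$ with stationary distribution $\pi$, define the mixing time, spectral gap and condition number by

$$T(X)=\min\{t:\max_i\|X^t(i,\cdot)-\pi\|_{TV}\le\tfrac14\},\qquad \mu(X)=1-\max_{\lambda\ne1}|\lambda|,$$

$$\tau(X)=\max\Big\{\frac{\|y\|_1}{\|y(I-X)\|_1}:\ 0\ne y\in\mathbb R^n,\ \sum_iy_i=0\Big\},$$

where $\lambda$ ranges over eigenvalues. The quantity $\tau$ is Seneta's condition number (see Cho & Meyer, 2001). Write $\operatorname{osc}u=\max u-\min u$. We use the following standard facts.

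**Lemma 1.** *Let $X$ be irreducible and stochastic.*

*(a) $\tau(X)$ is the least constant with $\operatorname{osc}u\le\tau(X)\operatorname{osc}((I-X)u)$ for all real $u$.*

*(b) $\frac12\le\tau(X)\le2T(X)$. For any state $o$, $\tau(X)$ is at most the largest expected hitting time of $o$.*

*(c) Every eigenvalue $\lambda\ne1$ satisfies $|1-\lambda|\ge1/\tau(X)$ and $|\lambda|^{T(X)}\le\frac12$.*

## 3. The Spectrum of ASR

Let $\mathcal D_m=\{\lambda\in\mathbb C:|\lambda-1/m|\le1-1/m\}$.

**Theorem 1.** *For all data, the eigenvalues of $\hat P$ lie in $\mathcal D_m$. If $\lambda$ is at distance $\delta>0$ from $\mathcal D_m$, then*

$$\|(\lambda I-\hat P)^{-1}\|_\infty\le\frac{\sum_id_i}{\delta\,d_{\min}} .$$

*Conversely, the eigenvalues arising from irreducible data with $c_a=1$ and $|S_a|=m$ are dense in $\mathcal D_m$.*

The proof obtains each tangent line of the disc from a numerical range in $\ell^p$, in the sense of Lumer (1961). The key is to let $p$ depend on the direction of the tangent. The converse uses the following construction.

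**Example 1.** *Take a strongly connected digraph without loops or 2-cycles, in which each vertex $B$ has in-degree and out-degree both equal to $k_B$. Replace each vertex by a block of $m-1$ items. For each arc $B\to B'$ and each $j\in B'$, compare $B\cup\{j\}$ and let $j$ always win. An item of $B$ then has degree $mk_B$. ASR holds with probability $1/m$, and otherwise follows a uniform outgoing arc to a uniform item of the next block.*

Theorem 1 also shows that the ASR normalization can be reduced further, although the iteration matrix may then have negative entries.

**Corollary 1.** *Fix the sets and their weights. If $\gamma_i\ge(1-1/m)d_i$ for all $i$, then $X_\Gamma$ has spectral radius $1$ for all outcomes. If all sets are pairs, this condition is also necessary. If the inequalities are strict and the data are irreducible, then $\nu X_\Gamma^t\to\hat w\Gamma/\|\hat w\Gamma\|_1$ for every distribution $\nu$.*

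Thus, on every pairwise comparison graph, the largest universally stable step is exactly twice the ASR step, at all items simultaneously. The hidden laziness also has a probabilistic form.

**Proposition 1.** *For irreducible data, $\sum_i\hat\pi_i\hat P_{ii}\ge\prod_i\hat P_{ii}^{\hat\pi_i}\ge1/m$.*

**Discussion/Comparison.** For $m=2$, Theorem 1 says that the Laplacian of any weighted digraph, normalized by in-degree plus out-degree, has its spectrum in $|z-\frac12|\le\frac12$. Bauer (2012) studies normalization by a one-sided degree, where Gershgorin's theorem applies. Agaev & Chebotarev (2005) obtain discs of the same shape as ours for uniformly normalized Laplacians, with the matrix order $n$ in place of $m$. Our disc does not depend on $n$. Proposition 1 extends a bound of Fischer et al. (2011) on the stationary mean score in a round-robin tournament.

## 4. Comparison of Mixing Times on Arbitrary Data

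The reversible comparison survives exactly if the inverse spectral gap is replaced by $\tau$.

**Proposition 2.** *For irreducible data and stochastic $X_\Gamma,X_{\Gamma'}$, we have $\tau(X_{\Gamma'})\le\max_i(\gamma_i'/\gamma_i)\,\tau(X_\Gamma)$. In particular,*

$$\frac{d_{\min}}{d_{\max}}\,\tau(\hat P^{\rm LSR})\le\tau(\hat P)\le\tau(\hat P^{\rm LSR}).$$

A small $\tau$ does not imply fast mixing, because the chain may be nearly periodic. The results of Section 3 limit how close to periodic ASR can be.

**Theorem 2.** *There is an absolute constant $C$ such that, for all irreducible data, with $T=T(\hat P^{\rm LSR})$,*

$$T(\hat P)\le C\,m\,T^2\qquad\text{and}\qquad\mu(\hat P)\ge\frac1{8(m-1)T^2}.$$

*Conversely, for all $m,k\ge2$ there are irreducible data with $c_a=1$ and $|S_a|=m$ such that*

$$T(\hat P^{\rm LSR})=O(k),\qquad T(\hat P)=\Omega(mk^2),\qquad\mu(\hat P)=O\big(1/(mk^2)\big),$$

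*with absolute implied constants.*

In the extremal example, probability circulates around a cycle. The long self-loops of LSR randomize the duration of each lap, which damps the circulation. ASR removes these self-loops.

## 5. Slowdown under the BTL Model

Cyclic preferences might seem to be an artifact of adversarial data. We now show that sampling noise can create them. Each edge of a graph is compared $L$ times independently, item $j$ beats item $i$ with probability $w_j/(w_i+w_j)$, and $c_a=1$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\ell\to\infty$ through powers of two, and let $(\log_2\ell)^2\le L\le\ell^c$. Designate either one of ASR and RC as "slow" and the other as "fast". There exist a graph with $\ell\le n\le L^C\ell$ and $d_{\max}\le L^5$, and BTL weights with $\sum_i w_i=1$ and $w_{\max}/w_{\min}=2$, such that with probability tending to one the data are irreducible and*

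$$\max_i\Big|\frac{\hat w_i}{w_i}-1\Big|=o(1),\qquad T({\rm fast})\le L^Cn,\qquad T({\rm slow})\ge\frac{n^2}{L^C},\qquad\mu({\rm slow})\le\frac{L^C}{n^2}.$$

Take $L=(\log_2\ell)^2$. With ASR designated slow, the exponent in Theorem 2 is attained within the model. With RC designated slow, ASR gains a factor $\tilde\Omega(n)$, although $d_{\max}/d_{\min}$ is polylogarithmic.

**Discussion/Comparison.** Theorem 3 does not contradict the results of Agarwal et al. (2018) on ideal chains. It shows that a sample large enough to estimate every score need not make the empirical chains mix like the ideal ones.

The closest earlier construction is due to Boczkowski et al. (2018). They glue two biased cycles together and show that changing holding probabilities can reduce the mixing time from order $n^2$ to order $n^{3/2}$. We borrow the glued cycles, and use logarithmically many of them to reach a nearly quadratic separation. Our ideal chain is reversible, so the bias must be generated by the noise. The crossing-time recursion in our proof is of the kind used for walks in random environments (Solomon, 1975).

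## 6. Averaged ASR Algorithm

Averaging is a classical remedy for periodicity (Lovász & Winkler, 1998), and restarting an average once a residual has fallen is familiar in optimization (Applegate et al., 2023). By Proposition 2, these two devices suffice to repair ASR.

> **Algorithm 1** Averaged ASR
>
> **Initialize** $\nu=(1/n,\dots,1/n)$.
>
> **While** $r:=\|\nu-\nu\hat P\|_1>0$:
> 1. Compute $\nu\hat P^J$ for $J=1,2,\dots$ until $\|\nu-\nu\hat P^J\|_1\le Jr/2$.
> 2. Set $\nu\leftarrow\frac1J\sum_{j=0}^{J-1}\nu\hat P^j$.
>
> **Current estimate:** $\nu D^{-1}/\|\nu D^{-1}\|_1$.

**Theorem 4.** *For irreducible data and $0<\varepsilon<1$, the estimate is, and remains, within $\varepsilon$ of $\hat w$ in $\ell^1$ after at most*

$$12\min\Big\{T(\hat P^{\rm LSR})\log_2\frac8\varepsilon,\ \ T(\hat P)\log_2\frac{8d_{\max}}{\varepsilon\,d_{\min}}\Big\}$$

*multiplications by $\hat P$.*

On the examples of Theorem 2, this saves a factor of order $mk$ over ASR. To compete with LSR at its largest data-dependent step size, replace $d_i$ by $-Q_{ii}$ throughout. The proof of Theorem 4 is unchanged.

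## 7. Conclusion and Future Work

We determined the possible eigenvalues of ASR and its worst-case mixing time relative to LSR. Its acceleration is not guaranteed on observed data, even under the BTL model, but averaging restores the guarantee. Our slow examples are specially designed, and we have not optimized the constants. It remains open whether a polynomial slowdown can coexist with entrywise consistency on graphs of bounded degree.

## References

Agaev, R. and Chebotarev, P. On the spectra of nonsymmetric Laplacian matrices. *Linear Algebra and its Applications*, 2005.

Agarwal, A., Patil, P., and Agarwal, S. Accelerated spectral ranking. In *ICML*, 2018.

Applegate, D., Hinder, O., Lu, H., and Lubin, M. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Mathematical Programming*, 2023.

Bauer, F. Normalized graph Laplacians for directed graphs. *Linear Algebra and its Applications*, 2012.

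Boczkowski, L., Peres, Y., and Sousi, P. Sensitivity of mixing times in Eulerian digraphs. *SIAM Journal on Discrete Mathematics*, 2018.

Cho, G. and Meyer, C. Comparison of perturbation bounds for the stationary distribution of a Markov chain. *Linear Algebra and its Applications*, 2001.

Fischer, F., Procaccia, A. D., and Samorodnitsky, A. A new perspective on implementation by voting trees. *Random Structures & Algorithms*, 2011.

Han, R., Lu, D., and Xu, Y. Convergence analysis of a family of Zermelo-type iterations for the Bradley–Terry model. arXiv:2607.22221, 2026.

Lovász, L. and Winkler, P. Mixing times. In *Microsurveys in Discrete Probability*, 1998.

Lumer, G. Semi-inner-product spaces. *Transactions of the AMS*, 1961.

Maystre, L. and Grossglauser, M. Fast and accurate inference of Plackett–Luce models. In *NIPS*, 2015.

Negahban, S., Oh, S., and Shah, D. Rank centrality: Ranking from pairwise comparisons. *Operations Research*, 2017.

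Peres, Y. and Sousi, P. Mixing times are hitting times of large sets. *Journal of Theoretical Probability*, 2015. arXiv:1108.0133.

Solomon, F. Random walks in a random environment. *Annals of Probability*, 1975.

Yang, Y. and Ma, C. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

---

# Supplemental Material

Throughout, $(x_t)$ denotes a trajectory of the chain under discussion, and $\mathrm i=\sqrt{-1}$.

## A. Proofs of Lemma 1 and Proposition 2

For real $u$, the function $g=(I-X)u$ is nonnegative at a maximum of $u$ and nonpositive at a minimum. Hence

$$\min g\le0\le\max g.\tag{1}$$

*Proof of Lemma 1.* (a) The matrix $I-X$ acts invertibly on zero-sum row vectors, and $\tau$ is the $\ell^1$ norm of its inverse. The dual space consists of functions modulo constants, with norm $\frac12\operatorname{osc}$. An operator and its adjoint have the same norm.

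(b) The lower bound follows from $\|y(I-X)\|_1\le2\|y\|_1$. Let $t=T(X)$. Any two rows of $X^t$ are within $\frac12$ in total variation, so for zero-sum $y$,

$$\|y\|_1\le\|y-yX^t\|_1+\|yX^t\|_1\le t\|y(I-X)\|_1+\tfrac12\|y\|_1.$$

Next, let $H_o$ be the hitting time of $o$ and $H=\max_i\mathbb E_iH_o$. By (1), $u(i)-u(o)=\mathbb E_i\sum_{s<H_o}g(x_s)$ lies in $[H\min g,H\max g]$. Now apply (a).

(c) The diameter of the range of a complex function $f$ is $\max_\theta\operatorname{osc}\operatorname{Re}(e^{\mathrm i\theta}f)$. So (a) and the inequality $\operatorname{osc}(X^tu)\le\frac12\operatorname{osc}u$ extend to diameters. Apply them to an eigenfunction, which is nonconstant. ∎

*Proof of Proposition 2.* Let $g=(I-X_\Gamma)u$ and $g'=(I-X_{\Gamma'})u$, so that $g_i=(\gamma_i'/\gamma_i)g_i'$. By (1), $\operatorname{osc}g\le\max_i(\gamma_i'/\gamma_i)\operatorname{osc}g'$. Apply Lemma 1(a). ∎

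## B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $\lambda=\frac1m+(1-\frac1m+\delta)e^{\mathrm i\theta}$ with $\delta>0$. If $e^{\mathrm i\theta}=1$, the bound follows from $\|\hat P\|_\infty=1$. Otherwise set

$$p=\frac m{1-\cos\theta}\in[1,\infty).$$

This choice gives

$$\cos\theta+\frac{m-1}p=1-\frac1p,\qquad\operatorname{Re}(e^{-\mathrm i\theta}\lambda)=1-\frac1p+\delta.\tag{2}$$

For $f\in\mathbb C^n$, let $\|f\|_p^p=\sum_id_i|f_i|^p$ and $f_i^*=|f_i|^{p-2}\bar f_i$, with $f_i^*=0$ when $f_i=0$. For $j\in S_a$, Young's inequality and (2) give

$$\operatorname{Re}\,e^{-\mathrm i\theta}\sum_{i\in S_a}f_i^*f_j\le\cos\theta\,|f_j|^p+\sum_{i\in S_a\setminus\{j\}}\Big[\Big(1-\frac1p\Big)|f_i|^p+\frac{|f_j|^p}p\Big]\le\Big(1-\frac1p\Big)\sum_{i\in S_a}|f_i|^p .$$

The right side does not depend on the winner $j$. Multiplying by $c_a\hat p_{j|a}$ and summing over $a$ and $j$ yields

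$$\operatorname{Re}\,e^{-\mathrm i\theta}\sum_id_if_i^*(\hat Pf)_i\le\Big(1-\frac1p\Big)\|f\|_p^p .$$

By (2) and Hölder's inequality,

$$\delta\|f\|_p^p\le\operatorname{Re}\,e^{-\mathrm i\theta}\sum_id_if_i^*(\lambda f-\hat Pf)_i\le\|f\|_p^{p-1}\|\lambda f-\hat Pf\|_p .$$

Thus $\lambda I-\hat P$ has an inverse of norm at most $1/\delta$ in this space. Passing to the sup norm costs a factor of at most $(\sum_id_i/d_{\min})^{1/p}$.

For the converse, let $k$ be an odd prime and $\zeta=e^{2\pi\mathrm i/k}$. Apply Example 1 to the digraph on $\mathbb Z_k$ with arcs $v\to v+s$ and $v\to v+s'$, where $s,s'\ne0$ and $s\ne\pm s'$. The function equal to $\zeta^v$ on block $v$ has eigenvalue

$$\frac1m+\Big(1-\frac1m\Big)\frac{\zeta^s+\zeta^{s'}}2 .$$

Every point of the open unit disc is the midpoint of a chord. As $k,s,s'$ vary, these eigenvalues are therefore dense in $\mathcal D_m$. ∎

*Proof of Corollary 1.* Add each singleton $\{i\}$ with weight $\frac m{m-1}\gamma_i-d_i$, omitting zero weights. This leaves $Q$ unchanged, and the new ASR matrix $\hat P'$ satisfies $X_\Gamma=(m\hat P'-I)/(m-1)$. Theorem 1 gives sufficiency.

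For necessity, let item $i$ lose all its pairwise comparisons. Then $Qe_i=-d_ie_i$, so $1-d_i/\gamma_i$ is an eigenvalue. It is below $-1$ when $\gamma_i<d_i/2$.

With strict inequalities, $s\Gamma$ satisfies the condition for some $s<1$, and $X_\Gamma=(1-s)I+sX_{s\Gamma}$. So every eigenvalue other than $1$ has modulus below $1$. The eigenvalue $1$ is algebraically simple because $\hat P'$ is irreducible. Its left and right eigenvectors are $\hat w\Gamma$ and the constant vector, which gives the limit. ∎

## C. Proof of Proposition 1

Put $y_i=\hat\pi_i/d_i$, $y(S)=\sum_{i\in S}y_i$, and $F(a,j)=c_ay(S_a)\hat p_{j|a}$. Stationarity gives $\sum_aF(a,j)=\hat\pi_j$. Also $\sum_ac_ay(S_a)=1$, and

$$\hat P_{jj}=\sum_{a:\,j\in S_a}\frac{F(a,j)}{\hat\pi_j}\cdot\frac{y_j}{y(S_a)} .$$

By Jensen's inequality,

$$\sum_j\hat\pi_j\log\hat P_{jj}\ge\sum_j\hat\pi_j\log y_j-\sum_ac_ay(S_a)\log y(S_a)=\sum_ac_a\sum_{j\in S_a}y_j\log\frac{y_j}{y(S_a)}\ge-\log m .$$

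The last step bounds the entropy of a distribution on $S_a$ by $\log m$. The other inequality in the proposition is the arithmetic-geometric mean inequality. ∎

## D. Proof of Theorem 2

The next lemma adapts a time-shift coupling that Peres & Sousi (2015, Proposition 2.11) use for chains with a uniformly positive diagonal.

**Lemma 2.** *Let $X$ be irreducible and stochastic. Suppose that from every initial state there is a possibly randomized stopping time $\sigma$ with $\mathbb E\sigma\le s$, such that the laws of $(\sigma,x_\sigma)$ and $(\sigma+1,x_\sigma)$ are within $\eta=1/(128\tau(X))$ in total variation. Then $T(X)\le\lceil8s\rceil$.*

*Proof.* Let $t=\lceil8s\rceil$, and let $\nu_t$ be the law of $x_t$. For each $j\ge0$, couple two copies so that $(\sigma',x'_{\sigma'})=(\sigma+j,x_\sigma)$ with probability at least $1-j\eta$. On that event, use the same moves after the stopping times. Since $\Pr(\sigma>t)\le\frac18$, we get $\|\nu_t-\nu_{t+j}\|_{TV}\le j\eta+\frac18$.

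Take $J=\lceil16\tau\rceil$ and $\bar\nu=\frac1J\sum_{j<J}\nu_{t+j}$. Then $\|\bar\nu(I-X)\|_1\le2/J$, so $\|\bar\nu-\pi\|_{TV}\le\tau/J$. Therefore

$$\|\nu_t-\pi\|_{TV}\le\frac\tau J+\frac{(J-1)\eta}2+\frac18\le\frac14.\qquad∎$$

We also use that, if $\Pr(G=g)=(1-h)h^g$ for $g\ge0$, then for $|\theta|\le\pi$,

$$|\mathbb Ee^{\mathrm i\theta G}|^2=\Big(1+\frac{4h\sin^2(\theta/2)}{(1-h)^2}\Big)^{-1}\le\Big(1+\frac{4h\theta^2}{\pi^2}\Big)^{-1}.\tag{3}$$

**Spectral gap.** Let $\tau=\tau(\hat P)$. Proposition 2 and Lemma 1 give $\tau\le2T$. Membership in $\mathcal D_m$ is equivalent to $1-|\lambda|^2\ge|1-\lambda|^2/(m-1)$. Lemma 1(c) now gives $\mu(\hat P)\ge1/(2(m-1)\tau^2)$.

**Mixing time.** Put $h(i)=\hat P_{ii}/2$ and $\bar h=\sum_i\hat\pi_ih(i)$. Proposition 1 gives $\bar h\ge1/(2m)$. Simulate $\hat P$ by pausing at $i$ with probability $h(i)$, and otherwise taking a step of the irreducible stochastic matrix $(I-\operatorname{diag}h)^{-1}(\hat P-\operatorname{diag}h)$. Let $(Y_k)$ be the trajectory without pauses, and let $G_k$ count the pauses at $Y_k$. Define

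$$v=(128\tau)^2,\qquad K=\min\Big\{k:\sum_{j<k}h(Y_j)\ge v\Big\},\qquad\sigma=K+\sum_{k<K}G_k .$$

Then $\sigma$ is a stopping time and $x_\sigma=Y_K$.

Given $Y$, the $G_k$ are independent and geometric. So the conditional law of $\sigma$ is log-concave, and hence unimodal. Its total variation distance from its unit shift equals its largest atom. By Fourier inversion, (3), and $\log(1+z)\ge z/2$ on $[0,2]$, that atom is at most

$$\frac1{2\pi}\int_{\mathbb R}e^{-v\theta^2/\pi^2}\,d\theta\le v^{-1/2}=\frac1{128\tau}.$$

Averaging over $Y$ verifies the shift condition of Lemma 2.

To bound $\mathbb E\sigma$, solve $(I-\hat P)u=h-\bar h$. Lemma 1(a) gives $\operatorname{osc}u\le\tau/2$. Stop the martingale $u(x_t)+\sum_{s<t}(h(x_s)-\bar h)$ at $\sigma\wedge N$ and let $N\to\infty$. This gives

$$\bar h\,\mathbb E\sigma\le\frac\tau2+\mathbb E\sum_{s<\sigma}h(x_s)=\frac\tau2+\mathbb E\sum_{k<K}\frac{h(Y_k)}{1-h(Y_k)}\le\frac\tau2+2v+1 .$$

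Hence $\mathbb E\sigma=O(m\tau^2)$, and Lemma 2 gives $T(\hat P)=O(mT^2)$.

**Tightness.** Apply Example 1 to the following digraph. Layers $1,\dots,k$ have $k$ vertices each, with all arcs from layer $j$ to layer $j+1$ for $1\le j<k$. Join each vertex of layer $k$ to each vertex of layer $1$ by a directed path of length two. The $k^2$ midpoints form layer $0$. Items in layer $0$ have degree $m$, and all others have degree $mk$.

Let $\zeta=e^{2\pi\mathrm i/(k+1)}$. The function $f=\zeta^{\rm layer}$ is an eigenfunction of ASR with

$$\lambda=\frac1m+\Big(1-\frac1m\Big)\zeta,\qquad1-|\lambda|^2=\frac{4(m-1)}{m^2}\sin^2\frac\pi{k+1}.$$

This bounds $\mu(\hat P)$, and Lemma 1(c) bounds $T(\hat P)$. The usual uniform initialization $\nu$ is itself slow: $\nu f=\frac12-\frac1{2k}$ and $\hat\pi f=0$, so $\|\nu\hat P^t-\hat\pi\|_1\ge|\lambda|^t/4$.

LSR leaves each positive layer with probability at least $\frac12$ per step. It leaves layer $0$ with probability between $\frac1{2k}$ and $\frac1k$. After a move from layer $1$ to layer $2$, its position is uniform within its layer, conditionally on the trajectory of layers. The first arrival in layer $0$ after such a move takes at most two laps, so its mean time is at most $8k$.

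With probability at least $\frac12(1-1/k)^{16k}\ge\frac124^{-16}$, this arrival occurs by time $16k$ and the walk stays there until time $16k$. Thus every row of $(\hat P^{\rm LSR})^{16k}$ dominates a fixed multiple of the uniform law on layer $0$. Doeblin's bound gives $T(\hat P^{\rm LSR})=O(k)$. ∎

## E. Proof of Theorem 3

Let $\ell=2^R$ and $W=L^4$. Write $y\preceq z$ if $y\le L^{C}z$ for all large $\ell$, where $C$ is absolute and independent of $c$. We use this notation finitely many times and choose $c$ last, so that every such factor is at most $\ell^{1/100}$. All $o(1)$ terms are uniform over the graph.

### E.1. The graph

There is a centre $o$, and there are *petals* $r=0,\dots,R$. Petal $r$ has *hubs* $0,1,\dots,N_r$, where hubs $0$ and $N_r$ are both $o$. We choose $N_r\in[2\ell,4\ell]$ in Section E.4.

*Link* $k$ of a petal consists of $W$ internally disjoint paths of length three from hub $k-1$ to hub $k$. The unnormalized weights along each path are $1,2,1,1$. In petal $r$, the hubs $1,\dots,2^r$ are *leafy*: each has $W$ pendant leaves of weight $1$. The other noncentral hubs are *plain*.

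Thus $\ell\le n\preceq\ell$ and $d_{\max}=d_o=2W(R+1)\le L^5$.

### E.2. Noise creates a drift

On one path, let $p_1,p_2,p_3$ be the observed frequencies with which the later endpoint of each edge wins, and put $q_i=1-p_i$. Their means are $\frac23,\frac13,\frac12$. Watch the continuous-time chain with generator $Q$ only while it is at hubs. This path contributes forward and backward rates

$$a=\frac{p_1p_2p_3}Z,\qquad b=\frac{q_1q_2q_3}Z,\qquad Z=p_2p_3+q_1p_3+q_1q_2 .$$

Set $a=b=0$ if $Z=0$. Both rates lie in $[0,1]$.

At the means, $Z=\frac59$ and $a=b=\frac15$. The numerator of $a-b$ vanishes there, and its $i$th partial derivative is $1/(9p_iq_i)$. Both this numerator and $Z$ are affine in each variable. So, at the means,

$$\partial_i^2(a-b)=-\frac{2\,\partial_iZ}{9p_iq_iZ^2},\qquad\sum_i\partial_iZ=-\frac76+\frac16+\frac23=-\frac13 .$$

The three frequencies are independent and binomial, with third absolute central moments $O(L^{-3/2})$. Taylor expansion gives

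$$\mathbb E(a-b)=\frac3{25L}+O(L^{-3/2}).$$

Let $a_k,b_k$ be the total rates of link $k$. Condition on the event that

- every edge frequency is within $L^{-1/8}$ of its mean, and
- every $a_k$ and $b_k$ is within $WL^{-3/2}$ of its mean.

By Hoeffding's inequality, each condition fails with probability at most $2e^{-2L^{3/4}}$. There are $\preceq\ell\le2^{\sqrt L}$ conditions, so the event has probability $1-o(1)$. Each condition concerns one link or one leaf. The links and leaves therefore remain independent, with one common law for links and one for leaves.

The data are now irreducible. For all links $j,k$,

$$a_k,b_k=(1+o(1))\frac W5,\qquad a_k-b_j=(1+o(1))\frac{3W}{25L},\qquad\frac{b_j}{a_k}\le1-\frac1{2L}.\tag{4}$$

### E.3. Consistency

Let $y_k$ be the value of $\hat w$ at hub $k$ of a petal. Stationarity makes the current $J=a_ky_{k-1}-b_ky_k$ independent of $k$. Taking $y_{k-1}$ maximal gives $J\ge(a_k-b_k)\max y$. Taking $y_{k'-1}$ minimal gives $J\le(a_{k'}-b_{k'})\min y$. By (4), $\max y/\min y=1+o(1)$. So every hub has score $(1+o(1))\hat w_o$.

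The two balance equations inside a path have determinant $Z=\frac59+o(1)$. They express its interior scores linearly in the adjacent hub scores, with coefficients within $o(1)$ of their population values. The same holds for each leaf. Hence $\hat w_i/\hat w_o=(1+o(1))w_i/w_o$ for all $i$, and normalizing proves consistency.

### E.4. Crossing times

Let $X=X_\Gamma$ be either ASR or RC. Cut petal $r$ open at $o$. We construct a function $\phi_r$ that vanishes at hubs $0$ and $1$ and satisfies $(X-I)\phi_r=1$ everywhere except at the two ends.

For a non-hub $j$, let $\psi_j$ be the expected number of steps to reach a hub, and set $\phi_r(j)=\mathbb E_j\phi_r(\text{first hub reached})-\psi_j$. This satisfies the equation at $j$. Let $\delta_k$ be the increment of $\phi_r$ from hub $k-1$ to hub $k$. The equations at the hubs become

$$\delta_1=0,\qquad a_{k+1}\delta_{k+1}=b_k\delta_k+M_k,\qquad M_k=\gamma_k+\sum_{j\sim k}Q_{kj}\psi_j,\tag{5}$$

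where $k$ also denotes the vertex at hub $k$.

At the population probabilities, a path with interior vertices $u,v$ has

$$\tfrac23\psi_u-\tfrac13\psi_v=\gamma_u,\qquad\tfrac76\psi_v-\tfrac23\psi_u=\gamma_v .$$

One outgoing and one incoming path therefore contribute $\frac23\psi_u+\frac12\psi_v=2\gamma_u+\gamma_v$ to $M_k$. A leaf $j$ contributes $\gamma_j$. By continuity, $M_k=(1+o(1))M$, where $M$ is as follows.

| | plain hub | leafy hub |
|---|---|---|
| ASR | $8W$ | $10W$ |
| RC | $3Wd_{\max}$ | $4Wd_{\max}$ |

By (4), recursion (5) contracts by a factor of at most $1-1/(2L)$ per step. Hence $0\le\delta_k\preceq1$, and $\phi_r$ changes by $\preceq1$ across every edge.

Run the same recursion on a two-sided infinite sequence of links, drawn from the conditioned law, with all hubs plain. It has a unique bounded solution, whose mean we call $\alpha$. With all hubs leafy, write the mean as $(1+\rho)\alpha$. By (4), each mean equals $(1+o(1))25LM/(3W)$. Therefore

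$$L\le\alpha\preceq1,\qquad\rho^{\rm ASR}=\tfrac14+o(1),\qquad\rho^{\rm RC}=\tfrac13+o(1).$$

These numbers are deterministic and do not depend on the $N_r$. We can thus complete the design by setting

$$N_r=4\ell-\lceil\rho^{\rm slow}2^r\rceil .$$

Let $t_r=\sum_{k\le N_r}\delta_k$. Applying the contraction on the leafy stretch and on the plain stretch gives $|\mathbb Et_r-\alpha(N_r+\rho2^r)|\preceq1$. Resampling one link or leaf affects at most two steps of (5), and so changes $t_r$ by $\preceq1$. The Efron–Stein inequality gives $\operatorname{Var}t_r\preceq\ell$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,

$$\big|t_r-\alpha\big(4\ell+(\rho-\rho^{\rm slow})2^r\big)\big|\preceq\sqrt\ell\tag{6}$$

for both chains and all $r$. Fix such data. From now on, probabilities refer only to the walk.

### E.5. Excursions

Inside a cut-open petal, $\phi_r(x_s)-s$ is a martingale with increments $\preceq1$. By optional stopping, the largest expected hitting time $H$ of $o$ satisfies $H\preceq\ell$. Lemma 1 gives $\tau(X)\le H$.

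Start at $o$, and let $U\ge1$ be the return time. Iterating Markov's inequality gives

$$\Pr(U>1+j\lceil2H\rceil)\le2^{-j}.\tag{7}$$

Set $\omega=1$ if the excursion crosses a petal forwards, $\omega=-1$ if it crosses one backwards, and $\omega=0$ otherwise. Let $\Phi=\omega t_r$ if petal $r$ is crossed, and $\Phi=0$ otherwise. The second moment of the stopped martingale gives

$$\mathbb E(U-\Phi)^2\preceq\ell.\tag{8}$$

Let $A_r$ be the event of crossing petal $r$ forwards. The first hub reached is hub $1$ of that petal with probability $a_1/d_{\max}$. Consecutive increments of a harmonic function on the hubs have ratio $b_k/a_{k+1}\le1-1/(2L)$. By gambler's ruin, the crossing is then completed with probability at least $1/(2L)$. Likewise, a backward crossing has probability at most $(1-1/(2L))^\ell$. Thus

$$\Pr(A_r)\succeq1\ \text{ for all }r,\qquad\mathbb E\omega\succeq1.\tag{9}$$

### E.6. The slow chain

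Put $t^*=\mathbb EU/\mathbb E\omega$ and $V=U-t^*\omega$. By (6) and (8), $\mathbb E(U-4\ell\alpha\omega)^2\preceq\ell$. Together with (9), this gives $|t^*-4\ell\alpha|\preceq\sqrt\ell$. Hence

$$\ell\le t^*\preceq\ell,\qquad\mathbb EU\succeq\ell,\qquad\mathbb EV=0,\qquad\mathbb EV^2\preceq\ell .$$

Since $\omega$ is an integer, we can define

$$G(z)=\mathbb Ee^{(2\pi\mathrm i/t^*+z)U}-1=\mathbb E\big[e^{2\pi\mathrm iV/t^*}e^{zU}\big]-1 .$$

By (7), $G$ is analytic on $|z|\le\ell^{-3/2}$, and $|G''|\preceq\ell^2$ there. Moreover,

$$|G(0)|\le\frac{2\pi^2\,\mathbb EV^2}{(t^*)^2}\preceq\frac1\ell,\qquad|G'(0)-\mathbb EU|\le\frac{2\pi\,\mathbb E|UV|}{t^*}\preceq\sqrt\ell .$$

So $|G'(0)|\succeq\ell$. For a large absolute $C_1$, we have $|G(z)-G'(0)z|<|G'(0)z|$ on the circle $|z|=L^{C_1}/\ell^2$. By Rouché's theorem, $G$ has a zero $z_0$ inside it.

Set $\lambda=e^{-2\pi\mathrm i/t^*-z_0}$, which differs from $1$. Set $f(j)=\mathbb E_j\lambda^{-H_o}$, where $H_o\ge0$ is the hitting time of $o$. This is finite because $H_o$ also satisfies (7). Conditioning on the first step gives $Xf=\lambda f$ away from $o$, and $G(z_0)=0$ gives it at $o$. Since $f(o)=1$, $\lambda$ is an eigenvalue. Therefore $\mu(X)\preceq\ell^{-2}$, and Lemma 1(c) gives $T(X)\succeq\ell^2$.

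### E.7. The fast chain

Let $\kappa=\alpha(\rho-\rho^{\rm slow})$, so that $2\le|\kappa|\preceq1$. By (6), (8) and (9), there is $B$ with $|\kappa|\le B\preceq1$ such that

$$\Pr\big(|U-4\ell\alpha-\kappa2^r|\le B\sqrt\ell\big)\succeq1\quad\text{for all }r.\tag{10}$$

Let $\chi(\theta)=\mathbb Ee^{\mathrm i\theta U}$. We claim that, for some $B_1\preceq1$,

$$1-|\chi(\theta)|\ge\min(1,\ell^2\theta^2)/B_1\qquad(|\theta|\le\pi).\tag{11}$$

*Case 1: $|\theta|\le1/(4B\sqrt\ell)$.* Take the largest $r\in\{0,\dots,R-1\}$ with $y:=|\theta\kappa|2^r\le2$. Then $y\ge\min(1,\ell|\theta|)$ and $2B\sqrt\ell\,|\theta|\le y/2$. Let $U'$ be an independent copy of $U$. Applying (10) with $r+1$ and $r$ shows that $|\theta(U-U')|\in[y/2,3]$ with probability $\succeq1$. Since $1-|\chi|^2=\mathbb E[1-\cos(\theta(U-U'))]$, (11) follows.

*Case 2: $|\theta|>1/(4B\sqrt\ell)$.* Every win frequency is at least $\frac14$, so every holding probability of either chain is at least $\frac14$. Given the excursion with its holds deleted, the holding times are independent and geometric. On $A_0$ there are at least $\ell$ of them. By (3) and (9),

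$$1-|\chi(\theta)|\ge\Pr(A_0)\big[1-(1+\theta^2/\pi^2)^{-\ell/2}\big]\succeq1 .$$

This proves (11).

Let $(g_j)$ be the mass function of a sum of $K$ independent copies of $U$. Parseval's identity and (11) give

$$\sum_j(g_j-g_{j-1})^2\le\frac1{2\pi}\int_{-\pi}^\pi\theta^2|\chi(\theta)|^{2K}d\theta=O\big((B_1/K)^{3/2}\ell^{-3}+e^{-2K/B_1}\big).$$

By (7) and Bernstein's inequality for subexponential variables, the sum lies within $\sqrt K HL$ of its mean except with probability $2e^{-\Omega(L)}\le\ell^{-2}$. Applying Cauchy–Schwarz on this window,

$$\sum_j|g_j-g_{j-1}|\le O\big(K^{1/4}\sqrt{HL}\big)\Big((B_1/K)^{3/4}\ell^{-3/2}+e^{-K/B_1}\Big)+2\ell^{-2}.$$

The main term is $\preceq K^{-1/2}/\ell$, with an implied power of $L$ that does not depend on $K$. Since $H\preceq\ell$, taking $K$ to be a sufficiently large fixed power of $L$ makes the whole expression at most $1/(128H)$.

From any initial state, let $\sigma$ be the time needed to reach $o$ and then complete $K$ excursions. It satisfies the shift condition of Lemma 2, and $\mathbb E\sigma\preceq\ell$. Hence $T(X)\preceq\ell$. Since $\ell\le n\preceq\ell$, the theorem follows. ∎

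## F. Proof of Theorem 4

Write $\tau=\tau(\hat P)$ and $\tau'=\tau(\hat P^{\rm LSR})\ge\tau$. One pass through the loop uses $J$ multiplications. By telescoping, the new residual is $\|\nu-\nu\hat P^J\|_1/J\le r/2$. Also,

$$\|\nu-\nu\hat P^J\|_1\le\min(2,\,2\|\nu-\hat\pi\|_1)\le2\min(1,\tau r).$$

Since $\tau\ge\frac12$ and $r\le2$, it follows that $J\le\lceil4\min(1/r,\tau)\rceil\le6\min(1/r,\tau)$.

The current estimate $y=\nu D^{-1}/\|\nu D^{-1}\|_1$ satisfies

$$\|y(I-\hat P^{\rm LSR})\|_1=\frac r{d_{\max}\|\nu D^{-1}\|_1}\le r .$$

Therefore $\|y-\hat w\|_1\le\tau'r$.

The residual at least halves in each pass, so the passes that start with $r>1/\tau$ cost at most $12\tau$ in total. At most $\lceil\log_2(\tau'/(\tau\varepsilon))\rceil$ further passes bring $r$ down to $\varepsilon/\tau'$. The total cost is thus at most

$$6\tau\log_2\frac{8\tau'}{\tau\varepsilon}.$$

This expression is increasing in $\tau$ on $(0,\tau']$, so it is at most $6\tau'\log_2(8/\varepsilon)$. By Proposition 2, it is also at most $6\tau\log_2(8d_{\max}/(\varepsilon d_{\min}))$. Lemma 1(b) gives both stated bounds. ∎
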